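# The Value of Moment Information in Zeroth-Order Optimization: A Tight Horizon–Query Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers such as ZO-AdaMM and R-AdaZO reuse old probes through moment estimates, but how many queries such reuse can save has remained unknown. We measure reuse by the *horizon* $M$, the number of recent directions along which an optimizer may still move. We prove **(I)** *a lower bound for all update rules of horizon $M$*, including nonlinear and adaptive ones. Together with a new algorithm, it gives **(II)** *a tight trade-off*: for convex Polyak–Łojasiewicz objectives with condition number $\kappa$ and curvature spectrum $k^{-a}$, $1<a<2$, the optimal query complexity is $\Theta(\kappa M^{1-a}\log(1/\epsilon))$ for $\log(\kappa/\epsilon)\lesssim M\lesssim\kappa^{1/a}$. The bound also has **(III)** *a sharp leading constant*: on a family of quadratics of rank $\Theta(n)$, no rule of horizon $o(n/\log^3\kappa)$ beats tuned ZO-SGD by more than a factor $1+o(1)$, whereas horizon $O(n)$ gains a factor of order $\sqrt\kappa$. Finally, we show that **(IV)** *R-AdaZO and ZO-AdaMM obey the lower bound* in high dimension, whatever their learning-rate schedule.

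## 1 Introduction

ZO optimization minimizes a function from its values alone. It is used for black-box problems and for fine-tuning large models without backpropagation (Malladi et al., 2023). Each probe returns one number about a high-dimensional gradient, so it is natural to use a probe more than once. ZO-AdaMM (Chen et al., 2019) does so with the moment estimates of Adam. Shu et al. (2025) argued that these estimates are underused. They analyzed the variance reduction in the first moment, and proposed R-AdaZO, which builds the second moment from the first.

Their work raises a basic question: **how much can the best update rule gain from past probes?** Comparing the upper bounds of two algorithms cannot answer it. An answer needs a lower bound that survives coordinate-wise nonlinearities, line searches, occasional very long steps, and coefficients revised after later probes are seen.

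We answer the question in terms of the horizon $M$ (Sec. 3). Moment estimates with decay $\beta$ and $K$ probes per iteration have horizon about $K/(1-\beta)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the curvature spectrum and $\mu$ the Polyak–Łojasiewicz (PL) constant. ZO-SGD halves the error in $O(\mu^{-1}\sum_k\lambda_k)$ queries. For the power-law spectra above, we show that the best rule of horizon $M$ needs

$$\Theta\Big(\mu^{-1}\sum_{k>M}\lambda_k\Big)$$

queries. A horizon of $M$ is thus worth the removal of the top $M$ eigenvalues from the trace.

Our contributions are as follows.

- We prove a lower bound that holds even when all queries in the span of the recent directions are exact and free of charge (Thm. 5.2), and extend it to R-AdaZO and ZO-AdaMM (Cor. 5.3).
- We give NestZO (Sec. 4), which stores $O(M)$ extra scalars and matches the bound up to a constant on general convex objectives with power-law spectra (Thms. 5.4 and 5.5).
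- We exhibit quadratics on which ZO-SGD is optimal, including its leading constant, until the horizon is within a polylogarithmic factor of the rank (Thm. 5.6).

## 2 Related Work

**ZO Update Rules.** Dbouk et al. (2026) observed that tuned ZO-SGD matches ZO-Adam, and explained this by the near-equality of the estimator's coordinate-wise second moments. Song et al. (2026) found exact stability thresholds for ZO gradient descent, heavy ball, and Adam with a frozen preconditioner. For stochastic gradients, Kidambi et al. (2018) showed that standard momentum can fail to accelerate. Yarotsky and Velikanov (2024) showed that stationary linear rules with finitely many buffers do not improve power-law exponents, and Yarotsky (2025) improved them with infinitely many. These are the closest results, and they concern specific or linear stationary recursions. Known memory–query trade-offs, such as those of Menart et al. (2026), count bits and concern first-order oracles.

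**Spectrum-Dependent Rates.** Nesterov and Spokoiny (2017) accelerated ZO descent with long-lived momentum. Malladi et al. (2023) and Yue et al. (2023) proved trace-type bounds for ZO-SGD. Yue et al. also gave the rate $\tilde O(\sum_k\sqrt{\lambda_k/\mu})$ for quadratics, without restricting the horizon. These rates correspond to the two ends of our trade-off.

**Techniques.** Tail sums govern randomized low-rank approximation (Halko et al., 2011) and sketch-and-project (Dereziński and Rebrova, 2024). NestZO combines that mechanism with a recursion over scales, as in multigrid, Kelner et al. (2022), and Dereziński and Sidford (2025). Our lower bound uses Wishart integration by parts (Haff, 1979) and the standard device of a random embedding (e.g., Woodworth and Srebro, 2017).

## 3 Background

We minimize $F:\mathbb R^d\to\mathbb R$ from $\theta_0=0$, normalized so that $F(0)-F^*=1$. An optimizer *succeeds* if its output satisfies $F(\hat\theta)-F^*\le\epsilon$, where $\epsilon\le1/2$. Values are exact unless noise is mentioned. The letters $C,c$ denote large and small absolute constants, which may change from line to line. A subscript shows a further dependence.

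**Adaptive ZO Optimization.** The usual gradient estimator is

$$\mathbf g_t=\frac1K\sum_{k=1}^K\frac{F(\theta_{t-1}+hu_{t,k})-F(\theta_{t-1})}{h}\,u_{t,k},$$

where the $u_{t,k}$ are independent, and either standard Gaussian or uniform on the sphere of radius $\sqrt d$. ZO-SGD steps along $-\mathbf g_t$. The two adaptive rules studied by Shu et al. (2025) start from $\mathbf m_0=0$ and set, coordinate-wise,

$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t,\quad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf a_t^2,\quad \theta_t=\theta_{t-1}-\frac{\eta_t\mathbf m_t}{\sqrt{\mathbf v_t+\zeta}}.\tag{1}$$

Here $\mathbf a_t=\mathbf g_t$ for ZO-AdaMM and $\mathbf a_t=\mathbf m_t$ for R-AdaZO.

**Horizon.** An optimizer *opens* directions $u_1,u_2,\dots\in\mathbb R^d$ one at a time. Between openings it may move and query its current point finitely many times. Its decisions are arbitrary measurable functions of all past values and an independent random seed. It outputs its final point. Its *cost* is the larger of its numbers of queries and directions.

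**Definition 3.1.** The optimizer has *horizon $M$* if each move is specified as a linear combination of the $M$ most recently opened directions, and it is of one of two types.

- *Isotropic:* the directions are independent $\mathcal N(0,I_d)$ vectors, which affect its decisions only through the observed values.
- *Free:* it chooses each direction itself, orthogonal to the earlier ones.

The first type includes ZO-SGD with truncated momentum and random subspace methods with any inner solver. The second allows arbitrary use of the coordinates. Indeed, by Gram–Schmidt, any algorithm whose queries satisfy

$$\theta_t-\theta_{t-1}\perp\operatorname{span}(\theta_1,\dots,\theta_{t-M})\tag{2}$$

is free with horizon $M$. The rules (1) satisfy (2) approximately when $d$ is large.

## 4 Nested Subspace ZO Optimization

### 4.1 Removing Curvature with Recent Directions

Minimizing over $k$ random directions cancels most of the curvature in the top $\Theta(k)$ eigendirections. The difficulty is to do this with $O(k)$ queries, although the subproblem is ill-conditioned. We therefore split the directions into blocks of geometrically growing size.

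Fix $\gamma\in(0,1)$, a scale $\tau>0$, and a sufficiently large multiple $r=r(\gamma)$ of $32$. Put $k_j=r^j$ and $\tau_j=\tau(M/k_j)^\gamma$. Let $J$ be maximal with $k_1+\dots+k_J\le M$. For standard Gaussian $U_j\in\mathbb R^{d\times k_j}$, define

$$\phi(c_1,\dots,c_J)=F\Big(\theta+\sum_{j=1}^J\frac{U_jc_j}{\sqrt{\tau_j}}\Big)+\frac12\sum_{j=1}^J\|c_j\|^2.\tag{3}$$

Once the blocks before $j$ are minimized out, block $j$ has condition number at most $Q=Cr^{1+\gamma}$ with high probability. Acceleration needs about $\sqrt Q\ll r$ steps on it, so the largest block dominates the cost of the recursion.

### 4.2 Final Algorithm

Let $R=\lceil6\sqrt Q\rceil$ and $q=\lceil5\log_4Q\rceil$. To *clean below $j$* means to call Solve$(j-1)$ a total of $q$ times. Solve$(0)$ does nothing.

> **Solve$(j)$.** Set $x_0=y_0=c_j$. For $t=1,\dots,R$:
> 1. Set $c_j\leftarrow y_{t-1}$ and clean below $j$.
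> 2. Compute the forward-difference gradient $\hat g$ of $\phi$ in block $j$, with increment $h$.
> 3. Set $x_t=y_{t-1}-\hat g/Q$ and $y_t=x_t+\frac{\sqrt Q-1}{\sqrt Q+1}(x_t-x_{t-1})$.
>
> Finally, set $c_j\leftarrow x_R$ and clean below $j$.
>
> **NestZO.** In each round, open fresh $U_1,\dots,U_J$, set all $c_j=0$, and run Solve$(J)$. Replace $\theta$ by $\theta+\sum_jU_jc_j/\sqrt{\tau_j}$ if this lowers $F$.

**Computational and Memory Complexity.** NestZO is isotropic with horizon $M$. If directions are regenerated from seeds, as in Malladi et al. (2023), it stores $O(M)$ scalars besides the parameters. Its amortized arithmetic cost is $O(d)$ per query.

## 5 Theoretical Analysis

We first state the assumptions and the hard instances (Sec. 5.1). We then give the lower bound (Sec. 5.2) and show that it is attained (Sec. 5.3). All proofs are in Appx. A.

### 5.1 Assumptions and Preliminaries

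**Assumption 1.** $F$ is convex, differentiable, and *$H$-smooth*:
$$F(\theta+y)\le F(\theta)+\langle\nabla F(\theta),y\rangle+\tfrac12y^\top Hy\quad\text{for all }\theta,y.$$
The matrix $H\succeq0$ is unknown and has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Assumption 2.** $\|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-F^*)$ for all $\theta$.

Our hard instances have one eigenvalue at each dyadic scale. For $m\ge1$, let $H_0\in\mathbb R^{N\times N}$ have eigenvalues $\ell_i=2^{m-i}\mu$ with multiplicities $n_i$, for $0\le i\le m$. Put

$$f(x)=\tfrac12x^\top H_0x,\qquad F_A(\theta)=f(x_0+A\theta).$$

Against isotropic optimizers, take $d\ge N$ and $A=[I_N\ 0]$. Otherwise, let $A\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,1/d)$ entries.

### 5.2 Analysis of Bounded Horizons

Values of a quadratic along a block $U$ of directions reveal a few projections of $U$ and the matrix $U^\top H_0U$. The next lemma bounds what these say about a flat direction.

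**Lemma 5.1.** *Let $U\in\mathbb R^{N\times b}$ be standard Gaussian, with $n_0\ge Cb$. Let $\Pi$ be a fixed orthogonal projector of rank at most $2b+1$, and let $e$ be a fixed unit vector with $H_0e=\ell e$. With probability at least $1-C\exp(-b/4)$,*

$$\big\|\mathbb E[U^\top e\mid \Pi U,\,U^\top H_0U]-U^\top\Pi e\big\|\le\frac{Cb}{\sqrt{n_0}}\Big(\frac{\ell}{\ell_0}+\|\Pi e\|\Big).$$

This leads to our main lower bound.

**Theorem 5.2.** *Let $0<\delta\le c$, and suppose that an integer $b$ satisfies*

$$b\ge\max\{M,\ C\delta^{-2}\log(mT/\delta)\},\qquad\sum_{i=0}^m\sqrt{b/n_i}\le\delta^2.\tag{4}$$

*There is $x_0$ with $f(x_0)=1$ such that every optimizer of horizon $M$ that opens at most $T$ directions satisfies, with probability at least $1-\delta$,*

$$F_A(\hat\theta)\ge\exp\Big(-(4+C\delta)\frac{\mu T}{n_0\ell_0}-C\delta\Big).\tag{5}$$

*If $d\ge CN/\delta^2$, then for each such optimizer (5) holds with probability at least $1-2\delta$ for some fixed $A$. For this $A$, we have $F_A^*=0$, and the nonzero Hessian eigenvalues of $F_A$ match those of $H_0$ within a factor $1\pm\delta$.*

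**Remark.** Only directions are counted, and no restriction is placed on step lengths or on the storage of past values. The proof uses that a move adds about the same noise per coordinate at every scale, while its useful drift is proportional to the eigenvalue. A long step helps the flattest scale, but damages an intermediate one by more than it gains. A weighted sum of logarithms of the errors at all scales makes this comparison exact to leading order.

The rules (1) never forget a probe completely. An arbitrarily small amount of noise removes this distinction, at a logarithmic cost in the horizon.

**Corollary 5.3.** *Run R-AdaZO or ZO-AdaMM on $F_A$ for $T$ queries, with $\beta_1^2<\beta_2<1$ and any learning-rate schedule. Let each value carry independent $\mathcal N(0,\sigma^2)$ noise. Let $\Lambda\ge2$ be an upper bound on*
$$T,\ N,\ \ell_0,\ \mu^{-1},\ \delta^{-1},\ \sigma^{\pm1},\ h^{\pm1},\ |\eta_t|,\ \|\mathbf v_0\|_\infty,\ \zeta^{-1},\ (1-\beta_2)^{-1},\ (1-\beta_1^2/\beta_2)^{-1}.$$
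*Suppose that $d\ge\Lambda^C$ and that (4) holds with*
$$M=\Big\lceil\frac{CK\log\Lambda}{1-\max\{\beta_1,\beta_2\}}\Big\rceil.$$
*Then, with probability at least $1-2\delta$, (5) holds with $\sigma$ subtracted from its right side.*

### 5.3 Horizon-Aware Complexity Analysis

We begin with the guarantee for NestZO.

**Theorem 5.4.** *Let Assumptions 1 and 2 hold, let $M\ge r(\gamma)$, and suppose that $\sum_{l\ge k}\lambda_l\le\tau(M/k)^\gamma$ for $1\le k\le M$. For $h$ small enough in terms of $M,\tau/\mu,\epsilon,\gamma$, NestZO succeeds with probability at least $2/3$ at cost*
$$C_\gamma\,(M+\tau/\mu)\log(1/\epsilon).$$

Let $\mathsf T(M)$ be the least cost at which an optimizer of horizon $M$ succeeds with probability $2/3$ on every $F$ satisfying Assumptions 1 and 2 with $\lambda_k\le Lk^{-a}$.

**Theorem 5.5 (Horizon–query trade-off).** *Let $1<a<2$, $\kappa=L/\mu$, and $d\ge C\kappa^{1/a}$. For $C_a\log(\kappa/\epsilon)\le M\le c\kappa^{1/a}$,*

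$$c\,\frac{\kappa}{M^{a-1}}\log\frac1\epsilon\ \le\ \mathsf T(M)\ \le\ C_a\,\frac{\kappa}{M^{a-1}}\log\frac1\epsilon.$$

**Remark.** Past probes are worth a factor of order $M^{a-1}$ over the trace bound. This supports the premise of Shu et al. (2025) that they hold unused information, and quantifies it. The gain comes from the decay of the top of the spectrum. When the top is flat, it vanishes.

**Theorem 5.6 (Optimality of ZO-SGD).** *Let $0<\delta\le c$, $\kappa=2^m\ge1/\delta$, and $\log(1/\epsilon)\ge\delta^{-1}\log(1/\delta)$. Take $n_0=n$ and $n_i=\lfloor\delta^2n/m\rfloor$ for $i\ge1$. Let $\mathcal Q$ consist of the convex quadratics in dimension $d\ge Cn/\delta^2$, normalized as in Sec. 3, whose nonzero Hessian eigenvalues match those of $H_0$ within a factor $1\pm\delta$. Put*
$$T_\star=\tfrac14\,n\kappa\log(1/\epsilon),$$
*and assume $\max\{M,\delta^{-2}\log(T_\star/\delta)\}\le c\delta^6n/m^3$.*

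*(a) Every optimizer of horizon $M$ and cost at most $(1-C\delta)T_\star$ fails on some member of $\mathcal Q$ with probability at least $1-2\delta$.*

*(b) ZO-SGD with $K=\lceil1/\delta\rceil$ Gaussian probes and a suitable constant learning rate succeeds on every member with probability at least $1-\delta$, at cost $(1+C\delta)T_\star$. Here $h$ and the noise level $\sigma\ge0$ need only satisfy $(hn\ell_0)^2+\sigma^2/h^2\le c\delta\epsilon\mu$.*

*(c) An optimizer of horizon $32n$ succeeds on every member with probability at least $1-\delta$, at cost $Cn\sqrt\kappa\log(1/\epsilon)$.*

**Remark.** Under the hypotheses of Cor. 5.3 with $\sigma\le\epsilon$, part (a) also holds for R-AdaZO and ZO-AdaMM, with probability $1-3\delta$. For fixed $\beta_1,\beta_2,K$, neither can therefore guarantee a constant-factor speedup over tuned ZO-SGD.

This is consistent with the experiments of Shu et al. (2025), which use equal learning rates. Heuristically, replacing $\mathbf g_t^2$ by $\mathbf m_t^2$ lengthens noise-dominated steps by $\sqrt{(1+\beta_1)/(1-\beta_1)}$. This is about $4.36$ at $\beta_1=0.9$, and their reported speedups range from $3.75$ to $5.4$. Our proofs do not use this heuristic.

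## 6 Conclusion

We determined how many queries the reuse of recent probes can save. The answer is tight up to constants for power-law spectra, and up to a factor $1+o(1)$ on a family where ZO-SGD turns out to be optimal.

The results have three limits. First, horizon is different from storage. One momentum vector with $\beta_1$ close to $1$ has a long horizon, as does a method that keeps revisiting fixed directions. Second, the lower bounds are worst-case, so they do not exclude gains from coordinate-wise scaling on axis-aligned problems. Third, we do not determine the trade-off for $a\ge2$ or under substantial noise.

## A Proofs

Notation introduced in a subsection is local to it.

### A.1 Standard Facts

Let $G$ be an $n\times k$ standard Gaussian matrix.

**(F1)** Each of $\|G\|\le\sqrt n+\sqrt k+t$ and $\sigma_{\min}(G)\ge\sqrt n-\sqrt k-t$ fails with probability at most $\exp(-t^2/2)$ (Davidson and Szarek, 2001).

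**(F2)** For fixed $B\succeq0$, the bound $\|B^{1/2}G\|\le\sqrt{\operatorname{tr}B}+2\sqrt{k\|B\|}$ fails with probability at most $\exp(-k/2)$ (Halko et al., 2011, Props. 10.1 and 10.3).

**(F3)** For $n>k+3$, the matrix $S=G^\top G$ has density proportional to $w(S)=(\det S)^{(n-k-1)/2}\exp(-\operatorname{tr}S/2)\,1\{S\succ0\}$. Moreover (von Rosen, 1988),
$$\mathbb ES^{-1}=\frac{I}{n-k-1},\qquad\mathbb ES^{-2}=\frac{(n-1)I}{(n-k)(n-k-1)(n-k-3)}.$$

**(F4)** Let $\varphi$ be $1$-strongly convex and $Q$-smooth. Run step 3 of Solve from $x_0=y_0$, with $\|\hat g-\nabla\varphi(y_{l-1})\|\le\nu$ at each step $l\le t$. Then (Schmidt et al., 2011, Prop. 4)
$$\sqrt{\varphi(x_t)-\varphi^*}\le\sqrt2\exp\Big(-\frac{t}{2\sqrt Q}\Big)\sqrt{\varphi(x_0)-\varphi^*}+3\sqrt Q\,\nu.$$

### A.2 Proof of Lemma 5.1

Put $q=e-\Pi e$, $\Gamma=U^\top H_0U$, and $\mathcal G=\sigma(\Pi U,\Gamma)$. Let $\mathcal T$ be the part of the top eigenspace orthogonal to $e$ and to the range of $\Pi$. Its dimension is $n\ge n_0-2b-2\ge n_0/2$. Both $q$ and $H_0q$ lie in $\mathcal T^\perp$.

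Write $U=W+V$, with the columns of $W$ in $\mathcal T$ and those of $V$ in $\mathcal T^\perp$. Then $\Pi U=\Pi V$ and $\Gamma=\ell_0S+V^\top H_0V$, where $S=W^\top W$ is independent of $V$. By (F3), the density of $(V,\Gamma)$ is proportional to

$$\exp(-\|V\|_F^2/2)\;w\big((\Gamma-V^\top H_0V)/\ell_0\big).$$

For fixed $\Gamma$, this is $C^1$ and compactly supported in $V$. For any $v\in\mathbb R^b$, the translation $V\mapsto V+tqv^\top$ preserves $\Pi V$. Its derivative at $t=0$ therefore integrates to zero with $(\Pi V,\Gamma)$ fixed. This gives

$$\mathbb E[U^\top q\mid\mathcal G]=\ell_0^{-1}\,\mathbb E[DV^\top H_0q\mid\mathcal G],\qquad D=I-(n-b-1)S^{-1}.$$

Now $V^\top H_0q=\|H_0q\|z$, where $z\sim\mathcal N(0,I_b)$ is independent of $S$. Also $\|H_0q\|\le\ell+\ell_0\|\Pi e\|$. It remains to bound $\mathbb E[Dz\mid\mathcal G]$.

By (F1), $\|Dz\|\le Cb/\sqrt n$ outside an event $\mathcal B$ of probability at most $3\exp(-b/2)$. By (F3),

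$$\mathbb E\|Dz\|^2=b\Big(\frac{(n-1)(n-b-1)}{(n-b)(n-b-3)}-1\Big)\le\frac{Cb^2}{n}.$$

The Cauchy–Schwarz and Markov inequalities give $\mathbb E[\|Dz\|1_{\mathcal B}\mid\mathcal G]\le b/\sqrt n$ with probability at least $1-C\exp(-b/4)$. ∎

### A.3 Proof of Theorem 5.2

**Step 0: Reduction.** Fix the seed. For a free optimizer, normalize $\|u_k\|=\sqrt d$. The direction $u_k$ is determined by $Au_1,\dots,Au_{k-1}$ and is orthogonal to $u_1,\dots,u_{k-1}$. Hence the $Au_k$ are independent $\mathcal N(0,I_N)$ vectors. For both types, it thus suffices to prove (5) for an isotropic optimizer on $f$ started at $x_0$.

If $d\ge CN/\delta^2$, then (F1) gives $\|AA^\top-I\|\le\delta$ with probability at least $1-\delta$. The last assertion of the theorem follows by averaging over such $A$.

**Step 1: What the optimizer knows.** Extend the directions to an infinite sequence and group them into blocks $U_1,U_2,\dots\in\mathbb R^{N\times b}$. Add independent dummy blocks $U_{-1},U_0$. Let $c_j$ be the final coefficient vector of $U_j$, with $c_{-1}=c_0=0$, and put

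$$p_j=x_0+\sum_{l<j}U_lc_l.$$

The output is $p_{J+1}$, where $J=\lceil T/b\rceil$.

Call *phase $j$* the period in which the newest direction belongs to $U_j$. Since $b\ge M$, only the coefficients of $U_{j-1}$ and $U_j$ change during it. So $c_{j-1}$ is final after phase $j$, and $p_j$ is a function of $U_{\le j}$. Define

$$Y_j=[p_{j-1},U_{j-1},U_{j+1}],\qquad\mathcal G_j=\sigma\big(U_{\le j-1},\,U_{j+1},\,U_j^\top H_0Y_j,\,U_j^\top H_0U_j\big).$$

Every query in phases $j$ and $j+1$ lies in $p_{j-1}+\operatorname{span}(U_{j-1},U_j,U_{j+1})$. By induction over the queries, all values through phase $j+1$ are $\mathcal G_j$-measurable. So are $c_{j-1}$, $c_j$, and $p_j$.

**Step 2: Good events.** Let $P_i$ project onto the eigenspace of $\ell_i$, and put $\rho_i=\sqrt{b/n_i}\le\delta^2$. The space $\mathcal L_j=\operatorname{span}(p_{j-1},U_{j-1})$ contains $p_j$, has dimension at most $b+1$, and depends only on $U_{\le j-1}$. By (F1), for each $i$ and $0\le j\le J$, the following fail with probability at most $C\exp(-b/2)$.

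- **(E1)** The singular values of $P_i[U_{j-1},U_j,U_{j+1}]$ lie in $\sqrt{n_i}(1\pm3\rho_i)$.
- **(E2)** $\|U_l^\top y\|\le4\sqrt b\|y\|$ for $l\in\{j,j+2\}$ and all $y\in P_i\mathcal L_j\cup H_0^2\mathcal L_j$.

In Steps 3 and 4 we fix $i$, usually omit it, and write

$$s_j=\|P_ip_j\|^2,\qquad y_j=n_i\|c_j\|^2,\qquad\nu_j=\frac{y_j}{s_j+y_j}.$$

We will choose $x_0$ with $s_0=s_1>0$. Expanding $\|P_i(p_j+U_jc_j)\|^2$ with (E1) and (E2) gives

$$s_{j+1}=(s_j+y_j)(1+t_j),\qquad|t_j|\le C\rho_i\sqrt{\nu_j}.\tag{6}$$

In particular, all $s_j$ are positive on these events. Off them, we interpret undefined ratios as zero and undefined unit vectors as fixed eigenvectors.

**Step 3: Drift.** Let $e=P_ip_{j-1}/\sqrt{s_{j-1}}$, which is independent of $U_j$. Put $\xi_j=U_j^\top e$ and $\bar\xi_j=\xi_j1\{\|\xi_j\|\le2\sqrt b\}$. Let $\Pi$ project onto the span of $H_0Y_j$. We first bound $\|\Pi e\|$.

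Put $\hat g=H_0p_{j-1}/\|H_0p_{j-1}\|$. For $v=H_0[U_{j-1},U_{j+1}]c'$, (E1) gives $\|v\|\ge\ell_0\sqrt{n_0}\|c'\|/2$. Apply (E2), with index $j-1$, to $e$ and to $H_0\hat g$. This yields

$$|\langle e,v\rangle|\le C\rho_0\frac{\ell_i}{\ell_0}\|v\|,\qquad|\langle\hat g,v\rangle|\le C\rho_0\|v\|.$$

A unit vector in the range of $\Pi$ has the form $\alpha\hat g+v$, and the second inequality gives $\alpha^2+\|v\|^2\le1+C\rho_0$. Therefore

$$\|\Pi e\|\le(1+C\rho_0)\frac{\ell_i\sqrt{s_{j-1}}}{\|H_0p_{j-1}\|}+C\rho_0\frac{\ell_i}{\ell_0}.$$

Outside an event of probability $C\exp(-c\delta^2b)$, we have

- $\xi_j=\bar\xi_j$ and $\|U_j^\top\Pi e\|\le(1+\delta)\sqrt b\|\Pi e\|$, by (F1);
- $\|\mathbb E[\xi_j-\bar\xi_j\mid\mathcal G_j]\|\le\sqrt b\exp(-b/8)$, by the Cauchy–Schwarz and Markov inequalities;
- the conclusion of Lemma 5.1, applied conditionally on $U_{\le j-1}$ and $U_{j+1}$.

Combining these bounds,

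$$\frac{\|\mathbb E[\bar\xi_j\mid\mathcal G_j]\|}{\sqrt b}\le(1+C\delta)\frac{\ell_i\sqrt{s_{j-1}}}{\|H_0p_{j-1}\|}+C\rho_0\frac{\ell_i}{\ell_0}+\exp(-b/8).\tag{7}$$

Let $\mathcal E$ be the intersection of all good events so far, over all $i$ and $j\le J$. By (4), $\Pr(\mathcal E)\ge1-\delta/2$.

**Step 4: One scale.** Work on $\mathcal E$. Substitute $p_j=p_{j-1}+U_{j-1}c_{j-1}$ in the cross term of the expansion behind (6). By (E1),

$$\big|t_j(s_j+y_j)-2\sqrt{s_{j-1}}\langle c_j,\xi_j\rangle\big|\le C\rho_i(y_{j-1}+y_j).$$

By (6), $y_{j-1}/s_j\le2\nu_{j-1}$ and $s_{j-1}\le(1+C\rho_i)s_j$. Since $\log(s_{j+1}/s_j)\ge\nu_j+t_j-t_j^2$, we obtain

$$\log\frac{s_{j+1}}{s_j}\ge\nu_j-C\delta(\nu_{j-1}+\nu_j)+\langle\chi_j,\bar\xi_j\rangle,\qquad\chi_j=\frac{2\sqrt{s_{j-1}}}{s_j+y_j}\,c_j.\tag{8}$$

The vector $\chi_j$ is $\mathcal G_j$-measurable, and $\sqrt b\|\chi_j\|\le3\rho_i\sqrt{\nu_j}$.

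Define the effective step $\eta_j=\sqrt b\|c_j\|/\|H_0p_{j-1}\|$, which does not depend on $i$, and put $z_j=\ell_i\eta_j/\rho_i$. As $\|H_0p_{j-1}\|^2\ge\ell_i^2s_{j-1}$, we have $y_j/s_{j-1}\ge z_j^2$. Multiply (7) by $\sqrt b\|\chi_j\|$ and apply Young's inequality to the middle term. This gives

$$|\langle\chi_j,\mathbb E[\bar\xi_j\mid\mathcal G_j]\rangle|\le\frac{2(1+C\delta)\ell_i\eta_j}{1+z_j^2}+\delta\nu_j+\delta\rho_0^2\frac{\ell_i}{\ell_0}+\exp(-b/8).\tag{9}$$

The effective step also forces noise. By (6),

$$\nu_j\ge\frac{(1-C\delta)\,y_j}{s_{j-1}+y_{j-1}+y_j}\ge(1-C\delta)(1-\nu_{j-1})\frac{y_j}{s_{j-1}+y_j}.$$

The last fraction is at least $\min\{\delta,z_j^2\}/(1+\delta)$. Hence $\nu_j+\delta\nu_{j-1}\ge(1-C\delta)\min\{\delta,z_j^2\}$. Since $\nu_0=0$,

$$\sum_{j=1}^J\nu_j\ge(1-C\delta)\sum_{j=1}^J\min\{\delta,z_j^2\}.\tag{10}$$

**Step 5: Combining the scales.** Set $w_0=w_m=1$, and $w_i=\rho_{i+1}/\delta$ for $0<i<m$. Then $\sum_iw_i\le2+\delta$, and $w_i\ge\rho_{i+1}/\delta$ for every $i<m$. Put

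$$Z=\sum_i\frac{w_i}{\ell_i}\ge\frac1\mu,\qquad\omega_i=\frac{w_i}{Z\ell_i}.$$

Choose $x_0$ with $\ell_i\|P_ix_0\|^2=2\omega_i$. Then $f(x_0)=1$, and concavity of the logarithm gives

$$\log f(p_{J+1})\ge\sum_i\omega_i\log\frac{s_{J+1,i}}{s_{1,i}}.\tag{11}$$

The fluctuation in block $j$ is $X_j=\sum_i\omega_i\langle\chi_{j,i},\bar\xi_{j,i}-\mathbb E[\bar\xi_{j,i}\mid\mathcal G_j]\rangle$. Given $\mathcal G_j$, it has mean zero and is bounded in absolute value by the $\mathcal G_j$-measurable quantity $R_j=4\sqrt b\sum_i\omega_i\|\chi_{j,i}\|$. By Hoeffding's lemma,

$$\mathbb E\big[\exp(-\delta^{-2}X_j-\delta^{-4}R_j^2/2)\mid\mathcal G_j\big]\le1.$$

For $l\le j-2$, both $X_l$ and $R_l$ are functions of $U_{\le j-1}$, hence $\mathcal G_j$-measurable. Multiply these exponentials over even and odd $j$ separately, and apply Markov's inequality. With probability at least $1-2\exp(-1/\delta)\ge1-\delta/2$,

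$$\sum_jX_j\ge-2\delta-\frac1{2\delta^2}\sum_jR_j^2.$$

On $\mathcal E$ we have $R_j^2\le C\delta^4\sum_i\omega_i\nu_{j,i}$, so the last sum is absorbed by the terms $\nu_j$ in (8). Now sum (8), and use (9), then (10) and (11). We get

$$\log f(p_{J+1})\ge-\frac1Z\sum_{j=1}^J\Big(B(\eta_j)+\frac{C\delta\rho_0^2}{\ell_0}\Big)-C\delta,\tag{12}$$

where, writing now $z_i=\ell_i\eta/\rho_i$,

$$B(\eta)=\sum_iw_i\Big(\frac{2(1+C\delta)\eta}{1+z_i^2}-\frac{1-C\delta}{\ell_i}\min\{\delta,z_i^2\}\Big).$$

**Step 6: Every step length.** We claim that $B(\eta)\le(4+C\delta)\rho_0^2/\ell_0$ for all $\eta\ge0$. The positive terms of $B$ total at most $(4+C\delta)\eta$. One of three cases applies.

1. *$z_0^2\le\delta$.* Then $B(\eta)\le(4+C\delta)\eta-(1-C\delta)\ell_0\eta^2/\rho_0^2$. Maximizing this quadratic proves the claim.
2. *$z_i^2>\delta\ge z_{i+1}^2$ for some $i$.* Then $\eta\le2\sqrt\delta\rho_{i+1}/\ell_i$. The negative term of scale $i$ has size at least $\rho_{i+1}/(2\ell_i)\ge\eta/(4\sqrt\delta)$, so $B(\eta)\le0$.
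3. *$z_i^2>\delta$ for all $i$.* Then $2\eta/(1+z_i^2)\le\eta/z_i=\rho_i/\ell_i\le\delta^2/\ell_i$, so every summand is negative.

Insert the claim into (12). Since $Z\ge1/\mu$ and $J\rho_0^2\le T/n_0+\delta^4$, this gives (5). ∎

### A.4 Proof of Corollary 5.3

Here "poly" denotes $\Lambda^C$, with $C$ independent of $d$ and of the parameters $W,\iota$ below. "Likely" means that the failure probability, over the whole run, is at most $\delta/20$.

Let $\vartheta_0=0,\vartheta_1,\dots,\vartheta_T$ list the query points, followed by the output. Let $\Pi_k$ project onto $\operatorname{span}(\vartheta_1,\dots,\vartheta_k)$, with $\Pi_k=0$ for $k\le0$.

**Boundedness.** As in Step 0 above, $A$ maps the Gram–Schmidt basis of the $\vartheta_k$ to independent $\mathcal N(0,I_N/d)$ vectors. So it is likely that $\|A\Pi_T\|\le\text{poly}/\sqrt d$.

Each coordinate of $\mathbf m_t/\sqrt{\mathbf v_t+\zeta}$ has absolute value at most $\Lambda$. For R-AdaZO this follows from $\mathbf v_t\ge(1-\beta_2)\mathbf m_t^2$. For ZO-AdaMM it follows from the Cauchy–Schwarz inequality. Hence it is likely that all $\|\vartheta_k\|\le\text{poly}\sqrt d$, and that

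$$\mathbf g_t=\sum_k\alpha_{t,k}z_{t,k},\qquad|\alpha_{t,k}|\le\bar\alpha=\text{poly},$$

where the $z_{t,k}$ are the Gaussian vectors generating the probes.

**Approximate orthogonality.** Let $\beta=\max\{\beta_1,\beta_2\}$, $M'=(K+1)W$, and $\iota\in(0,1/2)$. We show that it is likely that, for all $k$,

$$\|\Pi_{k-M'}(\vartheta_k-\vartheta_{k-1})\|\le\text{poly}\cdot\Big((\beta^W+\iota)\sqrt d+\sqrt{\log(1/\iota)}\Big).\tag{13}$$

An increment in iteration $t$ consists of at most two probes $\pm hu_{t,k}$ and one update. We may assume $t>W$. The projector in (13) is independent of the probes of the last $W$ iterations, so the probes contribute at most poly.

For $\alpha\in[-\bar\alpha,\bar\alpha]^{WK}$, let $\psi(\alpha)$ be the ratio $\mathbf m_t/\sqrt{\mathbf v_t+\zeta}$ computed from the last $W$ iterations alone, with coefficients $\alpha$ and zero initial moments. Put $G_i=1+\max_{t',k}|z_{t',k,i}|$.

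Restarting the moments changes coordinate $i$ of $\mathbf m_{t'}$ by at most $\beta^{t'-t+W}\,\text{poly}\,G_i$. It therefore changes that of $\mathbf v_t$ by at most $\beta^W\,\text{poly}\,G_i^2$, and that of the ratio by at most $\beta^W\,\text{poly}\,G_i^3$. Likewise, $\psi_i$ is Lipschitz in $\alpha$ with constant $\text{poly}\,G_i^3$. By Markov's inequality, it is likely that $\sum_iG_i^6\le\text{poly}\cdot d$.

For fixed $\alpha$, the coordinates of $\psi(\alpha)$ are independent, symmetric, bounded by $\Lambda$, and independent of the projector. Apply Hoeffding's inequality to each vector of an orthonormal basis of its range. Take a union bound over a grid of mesh $\iota$ for $\alpha$, whose log-cardinality is at most $\text{poly}\cdot\log(1/\iota)$. The Lipschitz bound extends the result to all $\alpha$, which proves (13).

Take $\iota=\Lambda^{-C'}$ for a large constant $C'$, and $W=\lceil\log(1/\iota)/(1-\beta)\rceil$. Then $M'\le M$. For $d\ge\iota^{-3}$, the right side of (13) is at most $\text{poly}\cdot\iota\sqrt d$.

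**Coupling.** Define a second optimizer that simulates the first but moves by

$$\tilde\vartheta_k-\tilde\vartheta_{k-1}=(I-\Pi_{k-M'})(\vartheta_k-\vartheta_{k-1}).$$

It gives the simulation the value $F_A(\tilde\vartheta_k)$ plus its own $\mathcal N(0,\sigma^2)$ noise. Opening the Gram–Schmidt vectors of the simulated queries makes it free with horizon $M'$, so Thm. 5.2 applies to it.

Use the same $A$ and probes in both runs, and couple each pair of answers maximally. While the runs agree and the bounds above have held, $|F_A(\vartheta_k)-F_A(\tilde\vartheta_k)|\le\text{poly}\cdot\iota$. The runs then separate with total probability at most $T\,\text{poly}\cdot\iota/\sigma$. For large $C'$, this is at most $\delta/20$, and the final values differ by at most $\sigma$. ∎

### A.5 Proof of Theorem 5.4

Consider one round, and write $\mathbf c=(c_1,\dots,c_J)$. Put $L_j=\tau_j/k_j$ and

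$$F_j(x)=\min_{c_1,\dots,c_j}\Big\{F\Big(x+\sum_{i\le j}\frac{U_ic_i}{\sqrt{\tau_i}}\Big)+\frac12\sum_{i\le j}\|c_i\|^2\Big\}.$$

Let $\phi_j$ be the minimum of (3) over its first $j$ blocks, so that $\phi_0=\phi$ and $\phi_J=\min\phi$. All these functions are convex.

**Step 1: Curvature.** We show that $F_j$ is $B_j$-smooth for a deterministic $B_j$ with $\|B_j\|\le CL_j$ and $\operatorname{tr}B_j\le C\tau_j$. For $j=0$, take $B_0=H$.

For $j\ge1$, let $P$ project onto the top $\min\{d,k_j/16\}$ eigenvectors of $H$, and put $H'=(I-P)H$. The tail hypothesis at $k=k_j/32$ gives $\operatorname{tr}H'\le C\tau_j$ and $\|H'\|\le CL_j$. By (F1) and (F2), outside an event of probability $2\exp(-ck_j)$,

$$PU_jU_j^\top P\succeq\tfrac14k_jP,\qquad\|H'^{1/2}U_j\|^2\le C\tau_j.$$

Given $y$, we can thus choose $v$ with $P(y+U_jv/\sqrt{\tau_j})=0$ and $\|v\|^2\le4L_j\|Py\|^2$. Then

$$\|H^{1/2}(y+U_jv/\sqrt{\tau_j})\|^2+\|v\|^2\le y^\top B_jy,\qquad B_j=2H'+CL_jP.$$

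Let $x^*$ be the argument of $F$ at the minimizer defining $F_j(x)$. To bound $F_j(x+y)$, add $v$ to block $j$ of that minimizer. The terms linear in $v$ vanish by optimality, so

$$F_j(x+y)\le F_j(x)+\langle\nabla F(x^*),y\rangle+\tfrac12y^\top B_jy.$$

This proves the claim and shows that $\nabla F_j(x)=\nabla F(x^*)$.

For $1\le i\le j$, (F2) gives $\|B_{i-1}^{1/2}U_j\|^2\le Ck_jL_{i-1}$ outside an event of probability $\exp(-k_j/2)$. Since $1+CL_{i-1}/L_j=1+Cr^{(1+\gamma)(j-i+1)}$,

$$\phi_{i-1}\text{ is }Q^{j-i+1}\text{-smooth in block }j.\tag{14}$$

**Step 2: Available decrease.** Let $\Delta=F(\theta)-F^*$ and $D=F(\theta)-F_{J-1}(\theta)$. Let $x^*$ be the point associated with $F_{J-1}(\theta)$. By strong convexity, the penalty at that minimizer is at most $D$. Hence $F(x^*)-F^*\ge\Delta-2D$.

The vector $g=\nabla F(x^*)$ is independent of $U_J$. So $\|U_J^\top g\|^2\ge k_J\|g\|^2/4$ outside an event of probability $\exp(-ck_J)$. One gradient step in block $J$ and Assumption 2 now give

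$$\phi(0)-\min\phi\ge D+\frac{\mu(\Delta-2D)_+}{4QL_J}\ge\alpha\Delta,\qquad\alpha=\min\Big\{\frac14,\frac{\mu}{8QL_J}\Big\}.\tag{15}$$

For large $r$, the events of Steps 1 and 2 hold together with probability at least $9/10$. We may also assume $3600\le Q\le r^2$. Since $k_J\ge M/(2r)$, we have $1/\alpha\le C_\gamma(1+\tau/(\mu M))$.

**Step 3: The recursion.** Put $G_i=\phi_{i-1}-\phi_i\ge0$, and define

$$E_j^\pm=\sum_{i=1}^j(2\sqrt Q)^{\pm(j-i)}\sqrt{G_i},\qquad E_0^\pm=0.$$

Thus $E_j^-\le E_j^+$ and $E_j^\pm=\sqrt{G_j}+(2\sqrt Q)^{\pm1}E_{j-1}^\pm$.

Let $i<j$. By (14) and convexity of $\phi_i$, the nonnegative function $G_i$ has a quadratic upper bound in block $j$ with constant $Q^{j-i+1}$. Hence $\|\nabla_jG_i\|^2\le2Q^{j-i+1}G_i$, and $\sqrt{G_i}$ is $\sqrt{Q^{j-i+1}/2}$-Lipschitz in that block. Summing over $i<j$, for any move $v$ in block $j$,

$$\|\nabla_j\phi-\nabla_j\phi_{j-1}\|\le2QE_{j-1}^+,\qquad E_{j-1}^-(\mathbf c+v)\le E_{j-1}^-(\mathbf c)+2Q\|v\|.\tag{16}$$

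By (14), each forward-difference gradient has error at most $\nu=hQ^J\sqrt M$. We prove by induction on $j$ that Solve$(j)$ maps $\mathbf c$ to a point $\mathbf c'$ with

$$E_j^+(\mathbf c')\le X/4,\qquad X=\max\{E_j^-(\mathbf c),\,Q^{3j}\nu\}.\tag{17}$$

This is trivial for $j=0$. For $j\ge1$, the induction hypothesis shows that a cleaning which starts with $E_{j-1}^-\le Q^2X$ ends with

$$E_{j-1}^+\le\max\{4^{-q}Q^2X,\,Q^{3j-3}\nu\}\le X/Q^3.\tag{18}$$

By (16), the next $\hat g$ is then within $X/Q$ of $\nabla_j\phi_{j-1}$.

The first cleaning starts with $E_{j-1}^-\le2\sqrt QX$, so (18) applies to it. Suppose that (18) has held so far. In block $j$, the function $\phi_{j-1}$ is $1$-strongly convex and $Q$-smooth. Its optimality gap is $G_j$, which is initially at most $X^2$ and is unchanged by cleaning. By (F4), the $x_t$ computed so far are within $3X$ of the minimizer, and the $y_t$ are within $9X$. The next move therefore has length at most $18X$. By (16), the next cleaning starts with $E_{j-1}^-\le(1+36Q)X\le Q^2X$.

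So (18) holds for every cleaning. At the end, (F4) gives $\sqrt{G_j}\le(\sqrt2\exp(-3)+1/20)X$. With (18), this proves (17).

Now $\phi-\min\phi=\sum_iG_i\le(E_J^+)^2$, while $E_J^-\le2\sqrt{\phi-\min\phi}$. Take $h\le\sqrt{\alpha\epsilon}\,M^{-9}$, so that $Q^{3J}\nu\le\sqrt{\alpha\epsilon}$. If $\Delta>\epsilon$, then (15) and (17) show that the round lowers $\phi$, and hence $F$, by at least $3\alpha\Delta/4$.

No round increases $F$. After $t$ rounds, therefore, $\mathbb E[\Delta_t1\{\Delta_t>\epsilon\}]\le(1-\alpha/2)^t$. By Markov's inequality, $\lceil(2/\alpha)\log(3/\epsilon)\rceil$ rounds suffice.

**Step 4: Cost.** The number $N_j$ of queries in Solve$(j)$ satisfies $N_j\le(R+1)qN_{j-1}+2Rk_j$. Since $\gamma<1$, for large $r$ we have

$$(R+1)q\le Cr^{(1+\gamma)/2}\log r\le r/2.$$

By induction, $N_j\le4Rk_j$. Each round thus costs at most $C_\gamma M$. ∎

### A.6 Proof of Theorem 5.5

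For the upper bound, use Thm. 5.4 with $\gamma=a-1$ and $\tau=\frac a{a-1}LM^{1-a}$. Note that $M\le\kappa M^{1-a}$.

For the lower bound, fix a small absolute $\delta$. Take $b=M$, $n=\lceil49M/\delta^4\rceil$, and $n_i=\lceil n2^{i/a}\rceil$. Use the instance of Sec. 5.1 with $2\mu$ in place of $\mu$, and with $m$ maximal subject to $\ell_0=2^{m+1}\mu\le L/(100n^a)$. The condition $M\le c\kappa^{1/a}$ ensures $m\ge1$.

We have $\sum_i\sqrt{b/n_i}\le7\sqrt{M/n}\le\delta^2$. We may assume $T\le\kappa\log(1/\epsilon)$, so the rest of (4) holds too. Also $N\le7n2^{m/a}\le\kappa^{1/a}$, so the last assertion of Thm. 5.2 applies.

The eigenvalues of the resulting $F_A$ at scale $i$ have index at most $7n2^{i/a}$. They lie between $\mu$ and $2\ell_02^{-i}\le L(7n2^{i/a})^{-a}$. Hence $F_A$ belongs to the class. By (5), success with probability $2/3$ requires

$$T\ge c\,\frac{n\ell_0}{\mu}\log\frac1\epsilon\ge c\,\kappa M^{1-a}\log\frac1\epsilon.\qquad∎$$

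### A.7 Proof of Theorem 5.6

**(a)** We have $N\le2n$. Let $b$ be the least integer allowed by the first part of (4). The hypothesis gives

$$\sum_i\sqrt{b/n_i}\le(m+1)\sqrt{2bm/(\delta^2n)}\le\delta^2.$$

For $T\le(1-C\delta)T_\star$, the right side of (5) exceeds $2\epsilon$, because $\delta\log(1/\epsilon)\ge1$. The factor $2$ also covers the loss of $\sigma\le\epsilon$ in Cor. 5.3.

**(b)** Let $\lambda_l$ be the nonzero Hessian eigenvalues and $x_l$ the corresponding coordinates of $\theta-\theta^*$. Write $g$ for the gradient and $K\eta$ for the learning rate, where $\eta\le2/(n\ell_0)$.

Probe $k$ contributes $\langle g,u_k\rangle u_k$ plus an error due to $h$ and the noise. That error changes sign under $u_k\mapsto-u_k$, and no other term does. It is therefore centered and uncorrelated with the other terms. Gaussian moment formulas give

$$\mathbb E(x_l^+)^2\le(1-\alpha_l)x_l^2+\eta^2K(\|g\|^2+\varsigma),$$

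where

$$\alpha_l=2\eta K\lambda_l-\eta^2K(K+1)\lambda_l^2\ge2(1-\delta)\eta K\lambda_l,\qquad\varsigma=C\big((hn\ell_0)^2+\sigma^2/h^2\big).$$

Put $\bar\alpha=2(1-\delta)^3\eta K\mu$. Then $\alpha_l-\bar\alpha\ge\delta\eta K\lambda_l$ for every $l$. For $l\le n$, the condition $\kappa\ge1/\delta$ gives $\alpha_l-\bar\alpha\ge2(1-\delta)^2\eta K\lambda_l$. Since $\sum_{l>n}\lambda_l\le2\delta^2n\ell_0$,

$$\eta^2K\sum_l\frac{\lambda_l^2}{\alpha_l-\bar\alpha}\le\frac{1+C\delta}2\,\eta n\ell_0.$$

This is at most $1$ for $\eta=(2-C'\delta)/(n\ell_0)$, with $C'$ a large constant. Hence $V=\sum_l\lambda_l^2x_l^2/(\alpha_l-\bar\alpha)$ satisfies $\mathbb EV^+\le(1-\bar\alpha)V+\varsigma$. The gap $\Delta=F-F^*$ obeys $\Delta\le\eta KV\le2\Delta/\delta$. Therefore

$$\mathbb E\Delta_t\le\frac2\delta\exp(-\bar\alpha t)+\frac\varsigma\mu\le\delta\epsilon\qquad\text{for }t=\Big\lceil\frac1{\bar\alpha}\log\frac4{\delta^2\epsilon}\Big\rceil.$$

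Markov's inequality gives the success probability. The cost is $(K+1)t\le(1+C\delta)T_\star$.

**(c)** Open $16N\le32n$ Gaussian directions, forming a matrix $U$. By (F1), with probability at least $1-\delta$, its projection onto the range of the Hessian has $N$ singular values in $[2\sqrt N,6\sqrt N]$. Then $v\mapsto F(Uv)$ has minimum $F^*$, and its nonzero Hessian eigenvalues lie in a known interval with ratio $O(\kappa)$.

Central differences give its gradient exactly with $O(n)$ queries. Started at zero, the accelerated iterates stay in the range of its Hessian. After rescaling, (F4) shows that $O(\sqrt\kappa\log(1/\epsilon))$ gradients suffice. ∎
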